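# A Short Proof of the Regret Bound for Meta Clustering of Neural Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering of neural bandits models a recommender whose users have unknown non-linear preferences and form $q$ clusters on average. Ban, Qi, Wei, Liu and He bound the $T$-round regret of their algorithm M-CNB by $\sqrt{qT\,S^*_{TK}}$ plus a deviation term, where $S^*_{TK}$ is the least squared loss of a network near its initialization. We give a short, self-contained proof of the bound $\sqrt{2T\,S^*_{TK}}+2\sqrt{T\log(2/\delta)}$, at a width polynomial in the horizon, depth and radius. This implies their theorem as printed for every $q\ge2$. For $1\le q<2$ we show that the printed leading constant is false and that ours is the best possible. The proof rests on one observation: all networks in the comparison class have nearly zero output. As a result it applies to every policy, and the bound does not by itself certify that an algorithm learns.

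## 1 Introduction

A recommender system learns about its users while it serves them, and contextual bandits are a standard model of this interaction. When many users react alike, it is natural to group them and pool their feedback. Ban et al. [2] study such grouping for arbitrary reward functions and introduce the algorithm M-CNB. Their main result, Theorem 5.1 of [2], bounds its regret in terms of how well a wide ReLU network near its initialization fits the data.

Their proof follows the training of the user networks, compares them with a meta network, and then applies the arm-selection rule. It uses twelve lemmas and two corollaries, and it imports gradient and linearization estimates for deep networks from [1, 3]. We reach the bound by a shorter route.

**Methodology.** Our argument has two steps.

1. *The comparison class is nearly zero.* With the normalization of [2], every network in the class has output at most $1/\sqrt T$ in absolute value on the optimal arms.
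2. *The loss therefore controls the optimal reward.* The residuals on these arms are essentially the rewards. By Cauchy–Schwarz their sum is at most $\sqrt{2TS^*_{TK}}$, and regret never exceeds the optimal reward.

**Theoretical analysis.** Three points need care.

1. *Depth.* Multiplying operator norms in the first step would require width exponential in the depth. We keep the width polynomial with two lemmas, both proved from textbook inequalities.
2. *Contexts.* They may repeat and may depend on earlier actions. We need no condition on their dimension or on the neural tangent kernel.
3. *The leading constant.* For $q\ge2$ we obtain the printed inequality. For $q<2$ its first term must be multiplied by $\sqrt{2/q}\le\sqrt2$, and a counterexample shows that no policy achieves a smaller factor.

Section 2 reviews earlier work. Sections 3 and 4 recall the problem and the algorithm, Section 5 states the results, and Section 6 concludes. Appendix A contains the entire proof, and Appendix B contains the counterexample.

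## 2 Related Work

**Clustering of bandits.** Gentile et al. [5] introduced online clustering of users with linear rewards, and [2] treats general rewards with neural networks. Later papers consider non-stationary preferences [7] and dueling feedback [9]. We know of no proof of the main theorem of [2] other than the original one.

**Neural bandits.** Zhou et al. [10] analyze a neural upper confidence bound algorithm through the neural tangent kernel. The work closest in spirit to ours is that of Deb et al. [4], who show that such regret bounds can be $\Omega(T)$ on worst-case instances. We find that the bound of [2] exceeds the total optimal reward on every instance, up to the constant discussed above, and we use this as the proof.

**Other related works.** Stability of the forward pass at polynomial width is due to Allen-Zhu, Li and Song [1, Sections 7–8, in particular Lemma 8.2]. Our two lemmas are a condensed proof of a version of their result. The underlying ideas are theirs: few neurons change sign, products of layers are small between sparse vectors, and dense vectors can be cut into sparse blocks. We arrange these ideas as one induction in one norm, and we need none of their estimates on perturbed gradients. The symmetry calculation for a single layer goes back to He et al. [6]. Our counterexample is the standard random-label argument.

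## 3 Problem: Clustering of Neural Bandits

We use the model of [2]. There are $n$ users with unknown reward functions $h_1,\dots,h_n$. In round $t\in[T]$, a user $u_t$ arrives with $K$ arms $x_{t,1},\dots,x_{t,K}$, which are unit vectors in $\mathbb R^d$. Call this set $X_t$. Arm $i$ has reward $r_{t,i}\in[0,1]$, whose mean given the past, $u_t$ and $X_t$ is $h_{u_t}(x_{t,i})$.

The learner plays one arm $x_t$ and observes its reward $r_t$. Let $x_t^*$ be the first arm of $X_t$ maximizing $h_{u_t}$, and let $r_t^*$ be its reward. The pseudo regret is

$$\mathbf R_T=\sum_{t=1}^T\mathbb E[r_t^*-r_t\mid u_t,X_t].$$

**Definition 3.1 (Relative cluster and gap [2]).** The cluster of user $u$ for arm $x$ is $\mathcal N_u(x)=\{u':h_{u'}(x)=h_u(x)\}$. The $\gamma$-gap condition, for $\gamma\in(0,1)$, requires the mean rewards of distinct clusters to differ by at least $\gamma$.

In [2], the expected number of clusters for each arm is $q$, and $\mathbb E|\mathcal N_{u_t}(x_t)|=n/q$. In particular, $q\ge1$.

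The environment may react to the arms played, but it does not see the learner's weights. Formally, it has a random seed independent of the initialization. The users, arms and rewards of round $t$ are functions of this seed and of the indices played before round $t$. Probabilities are taken over all the randomness, including the reward noise, as in the martingale arguments of [2].

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. A vector is $s$-sparse if it has at most $s$ nonzero entries. The letter $c$ denotes a positive absolute constant whose value may change.

## 4 The Algorithm

M-CNB [2, Algorithm 1] keeps one network for each user and one meta network, all initialized at $\theta_0$. For each arm, it groups the users whose predictions are close to that of $u_t$ and adapts the meta network to this group. It then plays the arm with the largest meta prediction plus exploration bonus. The learning rates analyzed in [2] are $\eta_1=\eta_2=R^2/\sqrt m$, with $R$ and $m$ as defined below.

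We use only that M-CNB is a *policy*: it chooses an arm of $X_t$ from its observations, $\theta_0$ and its own random bits.

## 5 Regret Analysis

As in [2], the network has depth $L\ge2$, width $m\ge2$ and ReLU activation $\sigma$:

$$f(x;\theta)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)).$$

Here $W_1$ is $m\times d$, $W_L$ is $1\times m$, the other matrices are $m\times m$, and $\theta$ is the vector of all entries. At the initialization $\theta_0$ the entries are independent, with law $N(0,2/m)$ in layers $l<L$ and $N(0,1/m)$ in layer $L$. For $R>0$, put

$$B(\theta_0,R)=\{\theta:\|\theta-\theta_0\|\le R/m^{1/4}\},\qquad
S^*_{TK}=\inf_{\theta\in B(\theta_0,R)}\ \frac12\sum_{t=1}^T\sum_{i=1}^K\big(f(x_{t,i};\theta)-r_{t,i}\big)^2 .$$

The main theorem of [2] asserts that if $m\ge\widetilde\Omega(\mathrm{poly}(T,L,R)\,Kn\log(1/\delta))$, then with probability at least $1-\delta$ the regret of M-CNB satisfies

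$$\mathbf R_T\le\sqrt{qT\,S^*_{TK}+\mathcal O(1)}+\mathcal O\Big(\sqrt{2qT\log(\mathcal O(1)/\delta)}\Big).\tag{1}$$

We prove the following.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$, $R>0$ and $\lambda=\lceil L\log m\rceil$, and suppose that*

$$m\ge C\lambda^{16}T^2\big(R^4+\log(2K/\delta)\big).\tag{2}$$

*Then for any policy, and in particular for M-CNB, with probability at least $1-\delta$,*

$$\mathbf R_T\ \le\ \sum_{t=1}^T h_{u_t}(x_t^*)\ \le\ \sqrt{2T\,S^*_{TK}}+2\sqrt{T\log(2/\delta)}.\tag{3}$$

Condition (2) is a width requirement of the form assumed in [2]. Its exponents are no larger than those needed there, since [2, Lemma A.5] already requires $m\ge\widetilde\Omega(L^{24}T^3R^4)$.

For $q\ge2$, inequality (3) implies (1) as printed. For $1\le q<2$, it gives (1) with the first term multiplied by $\sqrt{2/q}$. For every $q\ge1$, it implies the estimate on which the proof in [2] actually ends, whose leading term is $3\sqrt{qTS^*_{TK}\log(\mathcal O(\delta^{-1}))+\mathcal O(1)}$.

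The next result shows that the factor $\sqrt{2/q}$ is necessary.

**Proposition 5.2.** *Let $q\in[1,2)$ and $d\ge2$, and let $n$ be sufficiently large in terms of $q$. For all $T$, $K$, $m\ge4TK$ and every policy, there is a noiseless instance satisfying the cluster assumptions of Section 3 on which, with probability at least $1/4$,*

$$\mathbf R_T\ge(1-2/K)\,T\qquad\text{and}\qquad\sqrt{2T\,S^*_{TK}}\le T+\sqrt T .$$

Given $A<\sqrt2$, choose $K$ with $1-2/K>A/\sqrt2$ and take $\delta=1/8$. On these instances, the inequality $\mathbf R_T\le A\sqrt{TS^*_{TK}}+\mathcal O(\sqrt T)$ fails with probability greater than $\delta$ for large $T$, however wide the network is. Taking $A=\sqrt q$ shows that **the printed inequality (1) is valid exactly when $q\ge2$**, and that (3) has the optimal leading constant in the remaining range.

Theorem 5.1 also limits what the bound can say. If the optimal arms have mean reward at least $\mu>0$, then for fixed $\delta$ it forces $S^*_{TK}\ge(\mu^2/2-o(1))T$. The right side of (1) is then at least linear in $T$, for every $R$ and $m$ satisfying (2). This concerns the guarantee only, and has no bearing on the experiments in [2].

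## 6 Conclusion

The regret bound for M-CNB follows from the small output of its comparison class, together with the Cauchy–Schwarz and Azuma–Hoeffding inequalities. This argument removes the dependence on the number of clusters and determines the correct leading constant for $q<2$. A guarantee that reflects the benefit of clustering would need a richer comparison class and, in view of Proposition 5.2, a term measuring the complexity of the reward functions.

## A Proof Details of Theorem 5.1

Lemma A.1 records three properties of the initial network. Lemma A.2 deduces from them, deterministically, that the output is small on all of $B(\theta_0,R)$. Section A.3 then proves the theorem.

Besides the Gaussian tail bound and the Azuma–Hoeffding inequality, we use three textbook facts [8, Chapters 2 and 4].

- *Bernstein.* Let $Y_1,\dots,Y_m$ be independent with $|Y_j|\le2g_j^2$, where each $g_j$ is standard normal. For $0<\epsilon\le1$, their average is within $\epsilon$ of its mean except with probability $2e^{-cm\epsilon^2}$.
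- *Chernoff.* A binomial variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.
- *Nets.* The unit sphere of $\mathbb R^s$ has a $1/4$-net with at most $9^s$ points. For any matrix $M$ we have $\|M\|\le2\max|u^\top My|$, where $u$ and $y$ range over $1/4$-nets of the corresponding spheres.

Throughout, assume (2) with $C$ large, and set

$$s=\lceil m/\lambda^2\rceil,\qquad \tau=\frac1{4\lambda^2\sqrt m},\qquad \omega=\frac R{m^{1/4}}\le\frac1{36\lambda^4\sqrt T}.$$

Note that $\lambda\ge2$ and $s\le2m/\lambda^2$.

### A.1 Analysis for the initial network

Fix a unit vector $x$, and let $W_1,\dots,W_L$ be the initial weights. Put $a_0=x$ and $z_l=W_la_{l-1}$. For $l<L$, put $a_l=\sigma(z_l)=D_lz_l$, where $D_l=\mathrm{diag}(\mathbf 1\{z_{l,j}>0\})$. For $0\le k<l\le L$, define

$$J_{l,k}=W_l\,(D_{l-1}W_{l-1})\cdots(D_{k+1}W_{k+1}).$$

Thus $J_{k+1,k}=W_{k+1}$ and $f(x;\theta_0)=z_L=J_{L,0}\,x$.

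**Lemma A.1.** *With probability at least $1-\frac\delta2(2K)^{-T}$, the following hold.*

(a) *For $1\le l<L$, we have $\|a_l\|^2\le2$, and at most $s/2$ entries of $z_l$ lie in $[-\tau,\tau]$.*

(b) *For $1\le k<l\le L$, every submatrix of $J_{l,k}$ with at most $s$ rows and at most $s$ columns has norm at most $1/(2L)$.*

(c) $|f(x;\theta_0)|\le1/(2\sqrt T)$.

*Proof.* Fix $k$ and a unit vector $y$. Let $y_k=y$ and $y_l=D_lW_ly_{l-1}$ for $k<l<L$. Given $W_1,\dots,W_{l-1}$,

$$\|y_l\|^2=\sum_{j=1}^m\mathbf 1\{\langle w_j,a_{l-1}\rangle>0\}\,\langle w_j,y_{l-1}\rangle^2$$

is a sum of independent terms, where $w_j$ is the $j$th row of $W_l$. If $a_{l-1}=0$, the sum is zero. Otherwise, the symmetry $w_j\mapsto-w_j$ shows that its mean is $\|y_{l-1}\|^2$. By Bernstein's inequality, it is then within a factor $1\pm1/(2L)$ of this mean except with probability $2e^{-cm/L^2}$.

Hence, except with probability $2Le^{-cm/L^2}$, we have $\|y_l\|^2\le(1+\frac1{2L})^L\le2$ for all $l$. When $k=0$ and $y=x$, we have $y_l=a_l$, and the same event also gives $\|a_l\|^2\ge(1-\frac1{2L})^L\ge\frac12$.

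For (a), condition on the layers before $l$ and suppose that $\|a_{l-1}\|^2\ge\frac12$. The entries of $z_l$ are independent centered Gaussians of variance at least $1/m$. Each lies in $[-\tau,\tau]$ with probability at most $\tau\sqrt m\le s/(4m)$. By Chernoff's inequality, more than $s/2$ of them do so with probability at most $e^{-s/12}$.

Next, fix a unit vector $u$. Given the layers before $l$, the variable $u^\top J_{l,k}y=u^\top W_ly_{l-1}$ is a centered Gaussian of variance at most $2\|y_{l-1}\|^2/m$. Therefore

$$\mathbb P\big(|u^\top J_{l,k}y|>\epsilon\big)\le2Le^{-cm/L^2}+2e^{-m\epsilon^2/8}.\tag{4}$$

For (c), apply (4) to $J_{L,0}\,x$ with $\epsilon=1/(2\sqrt T)$.

For (b), take a $1/4$-net of the unit sphere on each set of $s$ coordinates. Apply (4) with $\epsilon=1/(4L)$ to all pairs of net points, using $u=1$ when $l=L$. For each $(k,l)$, the number of pairs is at most

$$(9m)^{2s}\le\exp\Big(\frac{8m}{L^2\log m}\Big).$$

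Since $m\ge C$, this factor is absorbed by decreasing $c$.

The total failure probability is $\mathcal O(L^3)\exp(-cm/(\lambda^2T))$. By (2), $m/(\lambda^2T)\ge CLT\log(2K/\delta)$, which proves the lemma when $C$ is large. ∎

### A.2 Analysis for the perturbed network

**Lemma A.2.** *If (a)–(c) hold for $x$, then $|f(x;\theta)|\le1/\sqrt T$ for every $\theta\in B(\theta_0,R)$.*

*Proof.* We work with the norm $\|v\|_{(s)}=\max_{|I|\le s}\|v_I\|$, where $v_I$ is the restriction of $v$ to the coordinates in $I$. For a scalar this is the absolute value. Splitting $[m]$ into at most $\lambda^2$ blocks of size at most $s$ gives $\|v\|\le\lambda\|v\|_{(s)}$. Property (b), the same splitting and Cauchy–Schwarz give

$$\|J_{l,k}y\|_{(s)}\le\frac{\|y\|}{2L}\ \text{ for $s$-sparse }y,\qquad
\|J_{l,k}y\|_{(s)}\le\frac{\lambda\|y\|}{2L}\ \text{ for all }y.\tag{5}$$

Let $\theta$ have layers $W_l+\Delta_l$, so that $\|\Delta_l\|\le\omega$, and let $z_l',a_l'$ be its forward pass on $x$. Define

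$$v_l=z_l'-z_l,\qquad e_l=\Delta_la_{l-1}',\qquad \rho_l=a_l'-a_l-D_lv_l\quad(\text{the last for }l<L).$$

Then $v_1=e_1$ and $v_{l+1}=e_{l+1}+W_{l+1}(D_lv_l+\rho_l)$. Unrolling this recursion,

$$v_l=e_l+\sum_{k=1}^{l-1}J_{l,k}\,(D_ke_k+\rho_k).\tag{6}$$

The entry $\rho_{k,j}$ equals $\sigma(-z_{k,j}-v_{k,j})$ if $z_{k,j}>0$, and $\sigma(z_{k,j}+v_{k,j})$ otherwise. In both cases,

$$|\rho_{k,j}|\le|v_{k,j}|\,\mathbf 1\{|v_{k,j}|>|z_{k,j}|\}.\tag{7}$$

We prove by induction that $\|v_l\|_{(s)}\le6\lambda\omega$. Assume this for all $1\le k<l$.

*The vectors $e_k$ are small.* For $1\le k<l$, we have $\|a_k'\|\le\|a_k\|+\|v_k\|\le\sqrt2+6\lambda^2\omega\le3$. Also $\|a_0'\|=1$. Hence $\|e_k\|\le3\omega$ for all $k\le l$.

*The vectors $\rho_k$ are sparse.* Suppose that $\rho_k$ is nonzero on a set of $s$ coordinates, for some $k<l$. By (a) and (7), at least $s/2$ of these satisfy $|v_{k,j}|>|z_{k,j}|>\tau$. Then

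$$\|v_k\|_{(s)}>\tau\sqrt{s/2}>\frac1{6\lambda^3}\ge6\lambda\omega,$$

a contradiction. So $\rho_k$ is $s$-sparse, and (7) gives $\|\rho_k\|\le\|v_k\|_{(s)}\le6\lambda\omega$.

Applying (5) to (6) completes the induction:

$$\|v_l\|_{(s)}\le3\omega+(l-1)\,\frac{3\lambda\omega+6\lambda\omega}{2L}\le3\omega+\tfrac92\lambda\omega\le6\lambda\omega .$$

At $l=L$ this reads $|f(x;\theta)-f(x;\theta_0)|\le6\lambda\omega\le1/(2\sqrt T)$. Adding (c) proves the lemma. ∎

### A.3 Main Proof

*Proof of Theorem 5.1.* Condition on the seed of the environment. The arm $x_t^*$ is determined by the indices played earlier. Thus $x_1^*,\dots,x_T^*$ lie in a set of at most $TK^{T-1}\le(2K)^T$ unit vectors that does not depend on $\theta_0$. By Lemmas A.1 and A.2 and a union bound, with probability at least $1-\delta/2$,

$$|f(x_t^*;\theta)|\le1/\sqrt T\qquad\text{for all }t\in[T]\text{ and }\theta\in B(\theta_0,R).$$

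On this event, Cauchy–Schwarz gives, for every $\theta\in B(\theta_0,R)$,

$$\sum_{t=1}^Tr_t^*\le\sqrt T+\sum_{t=1}^T\big(r_t^*-f(x_t^*;\theta)\big)\le\sqrt T+\Big(T\sum_{t=1}^T\sum_{i=1}^K\big(r_{t,i}-f(x_{t,i};\theta)\big)^2\Big)^{1/2}.$$

Taking the infimum over $\theta$ yields $\sum_tr_t^*\le\sqrt T+\sqrt{2TS^*_{TK}}$.

Each $r_t^*$ lies in $[0,1]$ and has conditional mean $h_{u_t}(x_t^*)$. Since $r_t\ge0$, the Azuma–Hoeffding inequality gives, with probability at least $1-\delta/2$,

$$\mathbf R_T\le\sum_{t=1}^Th_{u_t}(x_t^*)\le\sum_{t=1}^Tr_t^*+\sqrt{\tfrac12T\log(2/\delta)}.$$

Both events hold with probability at least $1-\delta$. Finally, $1+\sqrt{b/2}\le2\sqrt b$ for $b=\log(2/\delta)\ge\log2$, and (3) follows. ∎

## B Necessity of the Leading Constant

*Proof of Proposition 5.2.* Choose a random integer $\kappa\in[n]$ with $\mathbb P(\kappa<n)=q-1$ and $\mathbb E\kappa=n/q$. If $q=1$, take $\kappa=n$. If $q>1$, let $n\ge q/(q-1)$, and give $\kappa$ the conditional mean $n(q-1)/q\in[1,n-1]$ on the event $\kappa<n$.

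Fix distinct unit vectors $x_{t,k,i}$ for $t\in[T]$, $k\in[n]$ and $i\in[K]$. Given labels $i_1,\dots,i_T\in[K]$, define

$$h_u(x_{t,k,i})=\begin{cases}\mathbf 1\{i=i_t\},&u\le k,\\ \mathbf 1\{i\ne i_t\},&u>k.\end{cases}$$

Set $h_u=0$ elsewhere, and use one further unit vector for any warm-up observations.

In round $t$, draw an independent copy $\kappa_t$ of $\kappa$, serve user $1$, and offer the arms $x_{t,\kappa_t,i}$ for $i\in[K]$. For each of these arms, the cluster of user $1$ has size $\kappa_t$, with mean $n/q$. The number of clusters is $1+\mathbf 1\{\kappa_t<n\}$, with mean $q$. Distinct clusters have gap $1$. So all the cluster assumptions hold, for every choice of labels.

If the labels are independent and uniform, the index played in round $t$ is independent of $i_t$, and the expected total reward is $T/K$. Fix labels for which it is at most $T/K$. Then $T-\mathbf R_T$ is nonnegative with mean at most $T/K$. By Markov's inequality, $\mathbf R_T\ge(1-2/K)T$ with probability at least $1/2$.

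The symmetry calculation in Lemma A.1 gives $\mathbb E\|a_l\|^2=1$ at any width, so $\mathbb Ef(x;\theta_0)^2=1/m$ for every unit vector $x$. Since $m\ge4TK$, Markov's inequality shows that the vector of initial outputs on the $TK$ offered arms has norm at most $1$ with probability at least $3/4$. The vector of their rewards has norm $\sqrt T$. Taking $\theta=\theta_0$ in the definition of $S^*_{TK}$ therefore gives $\sqrt{2S^*_{TK}}\le\sqrt T+1$.

The two events hold together with probability at least $1/4$. ∎
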